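# Search Costs Depth or Keys: Matching Bounds for In-Context Estimation by Unmasked Transformers of Fixed Head Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-context estimation, a network recovers the $p$-dimensional latent behind $m$ query observations from $n$ labelled examples of the same unknown context. We determine how the error depends on depth. Responses follow a regular exponential family, and the context is bi-Lipschitz and $\beta$-Hölder with $\beta>1$. The networks are unmasked softmax transformers with arbitrary token-wise maps, fixed query–key dimension $d$, polynomially bounded sizes, and attention outputs rounded to polynomial precision with a random offset. With $H$ scalar heads of logit scale $\Lambda$, put $N=H\Lambda^{d/2}$. Up to polylogarithmic factors in $n$ and $N$, the minimax error at depth $L$ is

$$m^{-1/2}+n^{-\beta/(2\beta+p)}+N^{-(\beta+\beta^2+\dots+\beta^L)/p}.$$

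The upper bound needs $H$ above a constant. It decodes from several readout tokens, or from one at the cost of an extra layer. For sufficiently long prompts, each added layer therefore gives a polynomial saving in the $N$ needed to resolve the query posterior, and polylogarithmic $N$ requires and admits depth $(1+o(1))\log_\beta\log m$. The lower bound holds on well-specified i.i.d. prompts. In contrast, a causal transformer that sees the query before and after the prompt succeeds with constant depth and constantly many heads.

## 1 Introduction

In-context estimation [10] is regression read backwards. The prompt contains pairs $(x_t,y_t)$, the query contains responses, and the target is the input $x_0$ that produced them. Our starting point is [1], which shows that a measure on keys chosen before the query needs about $m^{p/2}$ atoms to resolve the posterior of $x_0$. Keys chosen after $x_0$ has been localized need only be polylogarithmic in number.

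This suggests that depth is what pays for localization. However, the bound of [1] constrains one mechanism. That paper lists several ways around it and makes no claim that depth is necessary. We prove a bound that covers every mechanism a transformer in our class can implement, and we match it at every depth.

**Why inversion is hard.** To predict a response at a given input, attention selects the examples with nearby inputs. Selecting the examples with nearby *responses* does not solve the inverse problem, because each response carries noise of constant size. Examples must be averaged before they are compared with the query, and the network does not yet know where to average.

**The zoom argument.** Suppose $x_0$ is known to lie in a box of side $r$. A layer with $N$ keys can divide the box into $N$ cells and fit a polynomial in each. This determines the context, and hence $x_0$, to within $(rN^{-1/p})^\beta$. After $L$ layers the radius is

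$$N^{-S_L/p},\qquad S_L:=\beta+\beta^2+\dots+\beta^L .$$

Our main theorem says that no network in the class does essentially better.

| Depth | Keys per layer, up to logarithms | At $\beta=2$ |
|---|---|---|
| $1$ | $m^{p/(2\beta)}$ | $m^{p/4}$ |
| $2$ | $m^{p/(2\beta+2\beta^2)}$ | $m^{p/12}$ |
| $L$ | $m^{p/(2S_L)}$ | $m^{p/(2^{L+2}-4)}$ |
| $\log_\beta\log m+O(1)$ | $1$ | $1$ |

*Table 1: The value of $N=H\Lambda^{d/2}$ that is necessary and sufficient to resolve the posterior from a long enough prompt, in the model of Section 2 (Corollary 5.1).*

**Why the usual lower-bound method fails.** Depth lower bounds are usually proved by dividing the input positions between players who each lack part of the answer. Half of an i.i.d. prompt is nearly as informative as all of it, so either player could solve our problem alone. We instead give each example a random colour and two potential responses. A hidden shift of the context is realized exactly by choosing one of the two responses for each colour. Only polylogarithmically many colours occur. A short message, written without knowing the shift, then determines the attention layer for every value of the shift.

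**Scope.** The lower bound allows arbitrary MLPs, residual widths and positional encodings. It needs fixed query–key dimension, polynomial sizes, randomly offset rounding and no causal mask. The upper bounds are constructions. We neither count the size of their token-wise maps nor analyze training.

**Contributions.** In the model of Section 2 we prove the following.

(i) *A lower bound at every depth* for full softmax self-attention on i.i.d. prompts from any regular exponential family (Theorem 3.1).

(ii) *A matching construction* (Theorem 4.1). Together these give a strict depth hierarchy, the exchange rate between heads and logit scale, and the critical depth $\log_\beta\log m$ (Corollary 5.1).

(iii) *An advantage of causal masking on exchangeable data.* If the query is also placed before the prompt, a causal mask reduces the critical depth to a constant (Proposition 5.2).

**Related work.** Transformers attain minimax rates for forward nonparametric regression [7, 9]. Our first two error terms are classical [20], and the new term is the third. Raj and Reddy [14] interpret depth as adaptive measurement through pooled statistics. They compare adaptive and numerically optimized non-adaptive linear measurements under a tree prior. Our theorem proves a tight advantage of this kind against arbitrary nonlinear statistics. Young [21] bounds the depth needed for Gaussian-process regression by a polynomial-degree argument. Sanford, Hsu and Telgarsky [16] and Chen, Peng and Wu [6] prove multilayer lower bounds for kernel attention and for decoder-only transformers, respectively, on composition tasks whose pieces occupy prescribed positions.

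Several ingredients come from elsewhere. Our induction is a form of round elimination [13, 18]. The nested instances resemble those used for curve intersection in streaming [3, 5]. Randomly offset rounding follows Saks and Zhou [15]. Polynomial approximation and coresets for attention appear in [2, 11, 17], and our fixed-dimension version uses the self-concordance behind the entropic barrier [4]. Multistage refinement for inverse regression, with adaptive sampling, appears in [19].

## 2 Setup

Let $\mathcal X=[-1,1]^p$ carry a prior $\bar\pi$ with a continuous positive density. Let $P_\eta(dy)\propto e^{\eta^\top T(y)}P(dy)$ be a regular minimal exponential family, with $T(y)\in\mathbb R^s$, $s\ge p$, and log-partition function $A$. Fix a compact convex set $\mathcal K$ of natural parameters. The $C^\beta$ norm controls derivatives up to order $j=\lceil\beta\rceil-1$ and the $(\beta-j)$-Hölder constants of those of order $j$.

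**Assumption 2.1.** *We have $\beta>1$. The context class $\Theta$ consists of all $\eta:\mathcal X\to\mathcal K$ with*

$$\|\eta\|_{C^\beta}\le\Gamma,\qquad |\eta(x)-\eta(x')|\ge\gamma|x-x'|,$$

*for fixed $\Gamma,\gamma>0$. Some affine map $x\mapsto\eta_0+Ex$ has range in $\operatorname{int}\mathcal K$, norm below $\Gamma$, and least singular value above $\gamma$.*

The mean map $\mu=\nabla A\circ\eta$ is then bi-Lipschitz and bounded in $C^\beta$, uniformly over $\Theta$. Gaussian, Poisson and categorical responses are all covered.

The prompt consists of $n$ independent pairs with $x_t\sim\bar\pi$ and $y_t\sim P_{\eta(x_t)}$. The query is an independent block of $m$ draws from $P_{\eta(x_0)}$, where $x_0\in[-\frac12,\frac12]^p$. Its average statistic is $\bar T$. As in [1], $\Pi_m$ is the posterior of the latent given the query and the true context.

### 2.1 Transformers

Fix an integer $d\ge0$ and a constant $\nu\ge2$. Assume $m\le n\le m^\nu$ and $1\le H,\Lambda\le m^\nu$, and put $\delta=m^{-\nu}$.

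There are $n$ prompt tokens and between $1$ and $m^\nu$ readout tokens. A prompt token starts with its position and $(x_t,y_t)$. A readout token starts with its position and the query.

Each of the $L$ layers has $H$ heads. In each head, arbitrary measurable functions of the state of token $t$ give

- vectors $q_t,k_t$ in the unit ball of $\mathbb R^d$;
- a bias $b_t\in[-m^{2\nu},m^{2\nu}]\cup\{-\infty\}$;
- a value $v_t\in[-1,1]$.

Summing over all tokens, define

$$Z(q)=\sum_t e^{\Lambda q^\top k_t+b_t},\qquad V(q)=\sum_t v_te^{\Lambda q^\top k_t+b_t},\qquad \mathrm{Attn}(q)=\frac{V(q)}{Z(q)},\tag{1}$$

with $0/0=0$. In layer $\ell$, token $i$ appends to its state the number

$$\delta\,\lfloor \mathrm{Attn}(q_i)/\delta+U_\ell\rfloor\tag{2}$$

from each head. The offsets $U_\ell$ are independent and uniform on $[0,1]$. The output is any measurable function of the final states of the readout tokens. A head with vector values counts as one head per coordinate.

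When $d=0$, all tokens receive the same $H$ averages. This case contains unmasked linear attention and latent-bottleneck models that pool $H$ bounded numbers per layer at this precision.

### 2.2 The depth–key law

Constants may depend on the statistical model, $d$ and $\nu$, but never on $m,n,H,\Lambda,L$. Throughout, $m$ is sufficiently large. For a small constant $c_0>0$, set

$$N=H\Lambda^{d/2},\qquad N_-=c_0H\max\{1,\Lambda/\log m\}^{d/2}.$$

Let $\varepsilon_L$ be the infimum of those $\varepsilon$ for which some transformer with parameters $(L,H,\Lambda)$ has $\mathbb P(|\hat x-x_0|\le\varepsilon)\ge3/4$ for all $\eta\in\Theta$ and all $x_0$.

**Theorem 2.2 (Depth–key law).** *Under Assumption 2.1, for every $L\ge1$,*

$$\varepsilon_L\ge c\Big\{m^{-1/2}+n^{-\frac{\beta}{2\beta+p}}+(N\log^Cm)^{-S_L/p}\Big\}.$$

*There is a constant $H_0\ge2/c_0$ such that, for $H\ge H_0$,*

$$\varepsilon_L\le C\Big\{m^{-1/2}+\Big(\frac{\log m}{n}\Big)^{\frac{\beta}{2\beta+p}}+N_-^{-S_L/p}\Big\}.$$

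The theorem is assembled in Appendix D from the results of the next two sections.

## 3 Depth: the Lower Bound

**Theorem 3.1 (Search lower bound).** *Under Assumption 2.1, let $L\le\log m$. There is a prior on $(\eta,x_0)$ under which every transformer of Section 2.1 with parameters $(L,H,\Lambda)$ satisfies*

$$\mathbb P\big\{|\hat x-x_0|\le(N\log^Cm)^{-S_L/p}\big\}\le\frac2{\log m}.$$

*This holds even if every token is given the query at the start.*

The proof uses two lemmas. The first explains why $N$ counts keys, although a head attends to all $n$ examples.

**Lemma 3.2 (Sketching a head).** *Let $\epsilon=m^{-C_0}$ for a fixed $C_0>0$. For any set of at most $n$ admissible triples $(k_t,b_t,v_t)$, there is a string of $\Lambda^{d/2}\log^Cm$ bits that determines functions $\hat Z,\hat V$ with*

$$|\hat Z(q)-Z(q)|+|\hat V(q)-V(q)|\le\epsilon Z(q)\qquad\text{for all }|q|\le1 .$$

(Proof: Appendix A.) Sketches of the parts of a partition of the tokens can be added. The resulting ratio is within $2\epsilon$ of $\mathrm{Attn}$.

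The second lemma turns a shift of the context into a choice of signs. Put $\kappa=\log^{-2}m$ and $\tau=C\log m$. Let $\tilde P_\eta$ be $P_\eta$ conditioned on $|T|\le\tau$. Exponential moments of $T$ are uniformly bounded on $\mathcal K$, so we may choose $\tau$ with $nP_\eta(|T|>\tau)\le1/m$ for all $\eta\in\mathcal K$.

A *colour* is a pair $\chi=(\alpha,i)$ with $\alpha\in\mathbb N_0^p$ and $i\ge1$. Colours have the probability law $\varpi(\alpha,i)=2^{-|\alpha|-p-i}$.

**Lemma 3.3 (Shifts as switches).** *There are functions $\sigma_\chi:[-1,1]^p\to\{\pm1\}$ with the following property. For all $\eta\in\mathcal K$ and $0\le w\le\kappa$, there are probability laws $P^{\chi,\pm}_{\eta,w}$ such that*

$$\tilde P_{\eta-wE\theta}=\sum_\chi\varpi(\chi)\,P_{\eta,w}^{\chi,\sigma_\chi(\theta)}\qquad\text{for all }\theta\in[-1,1]^p .$$

*Proof.* The density of the left side with respect to $\tilde P_\eta$ is

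$$\rho(\theta,y)=\frac{e^{-w\theta^\top E^\top T(y)}}{\int e^{-w\theta^\top E^\top T}\,d\tilde P_\eta}.$$

For complex $\theta$ with $\|\theta\|_\infty\le2$, the exponents have modulus at most $C\kappa\tau=o(1)$. Hence $\rho$ is holomorphic there and $|\rho-1|\le2^{-p}$. By Cauchy's estimates,

$$\rho=1+\sum_\alpha\theta^\alpha g_\alpha(y),\qquad |g_\alpha|\le2^{-|\alpha|-p}.$$

Each $g_\alpha$ is real. It has mean zero because $\int\rho\,d\tilde P_\eta=1$ for all $\theta$. Thus

$$P^{(\alpha,i),\pm}_{\eta,w}=(1\pm2^{|\alpha|+p}g_\alpha)\,\tilde P_\eta$$

are probability laws. Since $\theta^\alpha\in[-1,1]$, it has a signed binary expansion $\sum_{i\ge1}2^{-i}\sigma_{\alpha,i}(\theta)$. Summing over $i$ and then $\alpha$ gives the identity. ∎

The component laws do not depend on $\theta$, and the signs do not depend on $\eta$ or $w$. One set of signs therefore shifts all examples at once.

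*Proof sketch of Theorem 3.1.* Build the context from bumps on a tree of nested boxes. The random height of each bump points to one child box, and following these pointers leads to $x_0$. Suppose the first $\ell$ layers are nearly independent of the contents of the current box. Sketch each colour class in that box under both signs. This message has $N\log^Cm$ bits and does not involve the pointer. If the box has many more children than the message has bits, the message says little about the child to which the pointer leads. So each layer advances at most one level, and after $L$ layers the last pointer is still unknown. Full proof: Appendix B. ∎

## 4 Zooming: the Upper Bound

Write

$$J=D\mu(x_0),\qquad F=\nabla^2A(\eta(x_0)),\qquad G=J^\top F^{-1}J,$$

so that $G$ is the Fisher information at $x_0$. Define

$$x^\star=x_0+G^{-1}J^\top F^{-1}\{\bar T-\mu(x_0)\}.$$

This is the centre of the Gaussian approximation to $\Pi_m$.

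**Theorem 4.1 (One zoom per layer).** *Under Assumption 2.1, let $H\ge H_0$ and*

$$e=(\log m/n)^{\beta/(2\beta+p)}+N_-^{-S_L/p}.$$

*Some transformer with parameters $(L,H,\Lambda)$ outputs $\hat x$ and $\hat G$ such that, with probability $1-o(1)$ uniformly in $(\eta,x_0)$,*

$$|\hat x-x^\star|\le Ce+o(m^{-1/2}),\qquad\|\hat G-G\|\le Ce^{1-1/\beta}+o(1).$$

*A single readout token suffices if $d=0$ or if one further layer is allowed.* (Proof: Appendix C.)

A direct implementation of the zoom argument would alternate between fitting polynomials and announcing the best cell, using two layers per zoom. We avoid the announcement. Each token decides locally whether its cell could contain $x_0$. The surviving cells are close together, so their grid indices modulo a fixed integer are distinct and can serve as attention addresses.

## 5 Resolving the Posterior

A sequence of networks *resolves the posterior* if it outputs laws $\hat\Pi$ with

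$$\sup_{\eta,x_0}\mathbb E\|\hat\Pi-\Pi_m\|_{\rm TV}\to0.$$

**Corollary 5.1 (Depth hierarchy).** *In the model of Section 2, suppose $n\ge m^{1+p/(2\beta)}\log^2m$.*

*(a) At depth $L$, resolving the posterior requires $N\ge m^{p/(2S_L)}\log^{-C}m$. It is possible if $H\ge H_0$ and $N\ge m^{p/(2S_L)}\log^Cm$.*

*(b) If $H\ge H_0$ and both $H$ and $\Lambda$ are at most polylogarithmic in $m$, the least sufficient depth is $(1+o(1))\log_\beta\log m$. One readout token suffices.*

*(c) With one readout token, one layer needs $H\ge m^{p/(2\beta)}\log^{-C}m$. This holds for any query–key dimension, provided the logits are bounded by $m^{2\nu}$. Two layers succeed with $H=H_0$, $d=p$ and $\Lambda=m^{1/\beta}\log^Cm$.*

(Proof: Appendix D.) For each fixed $L$, part (a) gives a polynomial range of $N$ in which $L+1$ layers succeed and $L$ layers fail. Forward regression in the same model needs only two layers with $d=0$ and constantly many heads: one broadcasts the test input and the other fits a local polynomial.

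### 5.1 Causal masks, and what remains open

Order carries no information in an i.i.d. prompt. It can still be a computational resource, because a mask lets different stretches of the prompt inspect different cells.

**Proposition 5.2 (Constant depth with a causal mask).** *In the model of Section 2, place one readout token before the prompt and one after it. Let each token attend only to itself and its predecessors. If $n\ge m^{1+p/(2\beta)}\log^2m$, some such network with $d=0$, constant $H$ and constant $L$ resolves the posterior from its last token.* (Proof: Appendix D.)

Thus Theorem 3.1 cannot extend to causal attention. We do not determine the best constant depth in that model. For unmasked networks with polynomial $\Lambda$ and a single readout token, our bounds determine the required depth only to within one layer.

## 6 Discussion

In this model, the query, the prompt and the architecture each impose a separate limit on accuracy. The architectural limit persists for all polynomial prompt lengths and all token-wise computations. Heads and logit scale enter it through $H\Lambda^{d/2}$, while depth enters through the exponent. The coarse-to-fine search proposed in [1] is therefore optimal, up to logarithms in the key count, once it is repeated at every layer. Whether training finds this search remains open.

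## A Proof of Lemma 3.2

Discard triples with bias $-\infty$. The empty case is trivial, so suppose $n'\in[1,n]$ triples remain. We first find nonnegative weights of total mass $n'$ and small support whose weighted sums approximate $Z$ and $V$. If $d=0$, Carathéodory's theorem matches both exactly with three triples. Assume $d\ge1$.

We use two facts about an upper semicontinuous log-concave density $\rho$ on $\mathbb R^d$ with mean $g$ and covariance $\Sigma$:

$$\int|w^\top(k-g)|^3\rho(k)\,dk\le C(w^\top\Sigma w)^{3/2},\tag{3}$$

$$\rho(k)\le C\|\rho\|_\infty\,e^{-c_1|\Sigma^{-1/2}(k-g)|}.\tag{4}$$

The constants depend only on $d$. Inequality (3) is the standard moment comparison [12]. For (4), isotropic log-concave densities have a common exponential envelope [8], and their suprema are bounded below by Chebyshev's inequality.

*Step 1 (a log-concave envelope).* Put $\lambda=\sqrt\Lambda$. Rescale queries and keys to lie in the ball $B_\lambda$, so that the logits are $q^\top k_t+b_t$. Let $f(q)$ be their maximum.

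Take the convex hull in $\mathbb R^{d+1}$ of the closed sets $B(k_t,1/\lambda)\times\{b_t\}$. Its upper boundary is a concave function $\phi$ on a convex body $D\subset B_{2\lambda}$, with

$$\phi(k_t)\ge b_t,\qquad\max_{k\in D}\{q^\top k+\phi(k)\}=f(q)+|q|/\lambda .\tag{5}$$

Let $g(q)$ and $\Sigma(q)$ be the mean and covariance of the density proportional to $e^{q^\top k+\phi(k)}$ on $D$. Then $g$ is the gradient of a convex function and has Jacobian $\Sigma$.

*Step 2 (covering the queries).* Define $|w|_q^2=w^\top(I+\Sigma(q))w$. Its derivative in $q$ along $z$ is a third central moment. By (3) and Hölder's inequality, this has modulus at most $C|w|_q^2|z|_q$.

Integrate this bound along a segment, first with $w=z$ and then with general $w$. For a small constant $r\le\min(1,c_1/2)$, it follows that $|\cdot|_{q+z}$ and $|\cdot|_q$ agree within a factor $2$ whenever $|z|_q\le r$.

Consider pairwise disjoint ellipsoids

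$$\mathcal E_j=\{q:|q-q_j|_{q_j}\le r/5\},\qquad q_j\in B_\lambda,\quad j\le K.$$

Each lies in $B_{2\lambda}$ and satisfies

$$\int_{\mathcal E_j}\det(I+\Sigma)\ge c\det(I+\Sigma(q_j))^{1/2}\ge c.$$

The map $q\mapsto q+g(q)$ is injective, has Jacobian $I+\Sigma$, and sends $B_{2\lambda}$ into $B_{4\lambda}$. Changing variables gives $K\le C\lambda^d$.

Take a maximal such family. The ellipsoid centred at any $q\in B_\lambda$ meets some $\mathcal E_j$. Comparing norms through a common point gives $|q-q_j|_{q_j}\le4r/5+r/5=r$.

*Step 3 (expansion).* Fix $j$ and write $q=q_j+z$ with $|z|_{q_j}\le r$. Factor

$$e^{q^\top k_t+b_t}=\Omega\,\alpha_t\,e^{u_t},$$

where

$$\Omega=e^{f(q_j)+z^\top g(q_j)},\qquad\alpha_t=e^{q_j^\top k_t+b_t-f(q_j)},\qquad u_t=z^\top(k_t-g(q_j)).$$

Let $s_t=|\Sigma(q_j)^{-1/2}(k_t-g(q_j))|$. Then $|u_t|\le rs_t$, and (4) and (5) give $\alpha_t\le Ce^{-c_1s_t}$.

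Truncating $e^{u_t}$ at degree $i$ leaves an error of at most $2^{-i}e^{2|u_t|}$. Each summand of $Z$ or $V$ therefore changes by at most $C\Omega2^{-i}$. A triple attaining $f(q_j)$ has $\alpha_t=1$, hence $s_t\le C$. It follows that $Z(q)\ge c\Omega$.

*Step 4 (sparsifying and rounding).* Over all $j$, the truncated sums have at most $2K(i+1)^d$ polynomial coefficients in $z$. Each coefficient is a sum over $t$. Carathéodory's theorem gives nonnegative weights of total mass $n'$, supported on at most $2K(i+1)^d+1$ triples, that reproduce them all. The weighted sums then differ from $Z$ and $V$ by at most $Cn2^{-i}Z$. This is at most $\epsilon Z/4$ for some $i=O(\log m)$.

Finally, round the retained unscaled keys to accuracy $c\epsilon/\Lambda$. Round their biases, values and weights to accuracy $c\epsilon$. Each sum changes by at most $\epsilon Z/4$, and each retained number takes $O(\log m)$ bits. ∎

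## B Proof of Theorem 3.1

*Step 1 (replacing attention by tables).* Put $\delta_1=m^{-3\nu-2}$. Fix a $(\delta_1/\Lambda)$-net $\mathcal Q$ of the unit ball, of polynomial size since $d$ is fixed. Draw new independent uniform offsets $U'_\ell$.

In layer $\ell$, the *tabulated network* forms the table

$$R_\ell=\big(\lfloor\mathrm{Attn}(q)/\delta_1+U'_\ell\rfloor\big)_{\text{heads},\ q\in\mathcal Q}.$$

It then applies (2), with $\mathrm{Attn}(q_i)$ replaced by $\delta_1$ times the entry at the net point nearest to $q_i$.

The function $\mathrm{Attn}$ is $\Lambda$-Lipschitz, so this replacement moves it by at most $2\delta_1$. If the two networks agree before layer $\ell$, a given output differs with probability at most $2\delta_1/\delta$ over $U_\ell$. There are at most $2m^{2\nu}\log m$ outputs. The networks therefore agree with probability at least $1-1/m$. From now on we study the tabulated network.

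Let $\mathcal G$ be the event that every number rounded in forming a table is farther than $2\epsilon/\delta_1$ from the integers. Averaging over the $U'_\ell$ gives

$$\mathbb P(\mathcal G^c)\le4LH|\mathcal Q|\epsilon/\delta_1\le1/m$$

for $\epsilon=m^{-C_0}$ with $C_0$ large. On $\mathcal G$, errors of size $2\epsilon$ in $\mathrm{Attn}$ change no table.

Let $\omega$ collect the design points $x_t$, the query and all offsets. Given $\omega$ and any candidate values of the earlier tables, the triples of prompt token $t$ are functions of $y_t$ alone. The network's output is a function of $(\omega,R_{\le L})$.

*Step 2 (the prior).* Let $M\ge2$ be an integer, chosen in Step 5. Let $\mathcal J$ be the set of centres of the $M^p$ congruent subcubes of $[-1,1]^p$. Define

$$h_0=1,\qquad a_\ell=\kappa h_\ell^\beta,\qquad h_{\ell+1}=a_\ell/M.$$

By induction, $a_L=\kappa(\kappa/M)^{S_L}$.

A node of depth $\ell\le L$ is a word $u\in\mathcal J^\ell$. Its centre and box are given by

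$$z_\varnothing=0,\qquad z_{uj}=z_u+a_\ell j,\qquad Q_u=z_u+(-h_\ell,h_\ell)^p.$$

The boxes of the children of $u$ are disjoint and lie in the concentric half-size box of $Q_u$.

Fix a smooth $\psi:\mathbb R^p\to[0,1]$, supported in $(-1,1)^p$ and equal to $1$ on $[-\frac12,\frac12]^p$. Put $\psi_u(x)=\psi((x-z_u)/h_{|u|})$. Give the nodes independent uniform labels $\theta_u\in\mathcal J$, and set

$$f=\sum_{|u|\le L}a_{|u|}\theta_u\psi_u,\qquad\eta(x)=\eta_0+E\{x-f(x)\}.$$

The bumps of one level have disjoint supports, so their sum has $C^\beta$ norm at most $C\kappa$. Thus $\|f\|_{C^\beta}\le C\kappa(L+1)=o(1)$, and $\eta\in\Theta$.

Follow the labels by setting $u_0=\varnothing$ and $u_{\ell+1}=u_\ell\theta_{u_\ell}$. Define

$$x_0=z_{u_L}+a_L\theta_{u_L}=\sum_{\ell=0}^La_\ell\theta_{u_\ell}.$$

At $x_0$, the functions $\psi_u$ on this path equal $1$ and all others vanish. Hence $f(x_0)=x_0$ and $\eta(x_0)=\eta_0$. The law of the query is the same for all labels, so $\omega$ is independent of them.

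Replace the law of every prompt response by its truncation $\tilde P$. This costs at most $1/m$ in total variation.

*Step 3 (the induction claim).* Condition on $\omega$. For a node $u$ of depth $\ell$, let $D_u$ consist of the labels of $u$ and its descendants, together with the responses at design points in $Q_u$. Let $\mathsf P_u$ be the law of $D_u$ given $u_\ell=u$.

Call a law for $(u_\ell,R_{\le\ell},D_{u_\ell})$ *decoupled* if it has the form $\mathsf w(u,r)\mathsf P_u(dD)$ for some probability vector $\mathsf w$. Let $\Delta_\ell(\omega)$ be the total-variation distance from the true law to the nearest decoupled law. Then $\Delta_0=0$. We claim that, for $\ell<L$,

$$\mathbb E\Delta_{\ell+1}\le\mathbb E\Delta_\ell+\sqrt{N_+/M^p}+4/m,\tag{6}$$

where $N_+=N\log^Cm$ does not depend on $M$.

*Step 4 (proof of the claim).* Condition also on $u_\ell=u$. This fixes only the labels of the strict ancestors of $u$. Call a prompt token *inside* if $x_t\in Q_u$. Let $O$ collect the responses of the other prompt tokens.

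**(a) Potential responses.** An inside token has parameter $\eta_t-w_tE\theta_u$, where $w_t=a_\ell\psi_u(x_t)\le\kappa$ and $\eta_t\in\mathcal K$. If $x_t\in Q_{uj}$, then $\eta_t$ depends only on labels in the subtree rooted at $uj$. If $x_t$ lies in no child box, then $\eta_t$ is fixed.

Independently for each inside token, draw a colour $\chi_t\sim\varpi$ and two responses $y_t^\pm\sim P^{\chi_t,\pm}_{\eta_t,w_t}$. Set

$$y_t=y_t^{\sigma_{\chi_t}(\theta_u)}.$$

By Lemma 3.3, this gives the correct joint law of labels and responses.

Let $W_j$ collect the labels in the subtree rooted at $uj$ and the variables $(\chi_t,y_t^+,y_t^-)$ with $x_t\in Q_{uj}$. Let $W_*$ collect these variables for the remaining inside tokens. Then

$$\theta_u,\quad W_*,\quad W_j\ (j\in\mathcal J),\quad O\qquad\text{are mutually independent.}\tag{7}$$

Write $W=(W_*,(W_j)_j)$ and $\bar D=(\theta_u,W)$, and let $\bar{\mathsf P}_u$ be the law of $\bar D$.

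The tables are functions of $(D_u,O)$. By (7), $\bar D$ is conditionally independent of them given $(u,D_u)$. Apply the conditional law of $\bar D$ given $(u,D_u)$ to both laws in the definition of $\Delta_\ell$. This shows that

$$(u_\ell,R_{\le\ell},\bar D)\ \text{ is within }\Delta_\ell\text{ of }\ \mathsf w(u,r)\bar{\mathsf P}_u(d\bar D).\tag{8}$$

**(b) A message that does not use $\theta_u$.** Let $\mathcal C$ be the set of colours whose coordinates are all at most $C\log m$. It has $O(\log^{p+1}m)$ elements. With probability at least $1-1/m$, it contains every colour drawn.

Fix candidate tables $r=(r_1,\dots,r_\ell)$. For every layer $i\le\ell+1$, head, colour $\chi\in\mathcal C$ and sign $\sigma$, consider the inside tokens of colour $\chi$. Compute their layer-$i$ triples from the responses $y_t^\sigma$ and the tables $r_{<i}$. Sketch these triples by Lemma 3.2, using the first valid string.

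Let $\Xi^r$ be the list of all these sketches. It has at most $N_+$ bits. For fixed $(\omega,u,r)$, it is a function of $W$ alone.

**(c) The message accounts for the next table.** Run the tabulated network again, computing each table from two sources. For inside tokens, use the sketches indexed by $(\chi,\sigma_\chi(\theta_u))$, $\chi\in\mathcal C$. For all other tokens, use the exact triples. Call the resulting tables $R'_{\le\ell+1}$.

If $\mathcal G$ holds and all colours lie in $\mathcal C$, induction on the layer gives $R'_{\le\ell+1}=R_{\le\ell+1}$. The conditional probability $\zeta(\omega)$ that they differ therefore satisfies $\mathbb E\zeta\le2/m$.

For fixed $r$, let $\Phi_i$ be the $i$th table computed in this way when the earlier tables are taken to be $r_{<i}$. The vector $\Phi=(\Phi_i)_{i\le\ell+1}$ is a function of $(u,r,\Xi^r,\theta_u,O)$. Another induction on the layer gives

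$$\{R'_{\le\ell}=r,\ R'_{\ell+1}=r'\}=\{\Phi=(r,r')\}.$$

Integrate out $O$ using (7). The probability of this event given $(u,\bar D)$ depends on $\bar D$ only through $(\Xi^r,\theta_u)$. Normalizing over $r'$, the law of $R'_{\ell+1}$ given $(u,R'_{\le\ell}=r,\bar D)$ is a kernel $\mathsf K(r'\mid u,r,\Xi^r,\theta_u)$. Where the normalizer vanishes, let $\mathsf K$ be a fixed point mass.

Now replace $R$ by $R'$ in (8), apply $\mathsf K$, and change back to $R$. The law of $(u_\ell,R_{\le\ell},\bar D,R_{\ell+1})$ is then within $\Delta_\ell+2\zeta$ of

$$\mathsf w(u,r)\ \bar{\mathsf P}_u(d\bar D)\ \mathsf K(r'\mid u,r,\Xi^r,\theta_u).\tag{9}$$

**(d) The message misses the selected child.** Work under (9) and fix $(u,r)$. The $W_j$ are independent, so their mutual informations with the message satisfy

$$\sum_{j\in\mathcal J}I(W_j;\Xi^r)\le N_+\log2.$$

The label $\theta_u$ is uniform and independent of $W$. By the inequalities of Pinsker and Jensen, $(\theta_u,\Xi^r,W_{\theta_u})$ is within $\sqrt{N_+/M^p}$ of the law in which, given $\theta_u=j$, the variable $W_j$ is drawn independently of $\Xi^r$.

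To both laws, apply $\mathsf K$ and the map that recovers $D_{uj}$ from $(j,W_j)$. By (a), this map sends the law of $W_j$ to $\mathsf P_{uj}$. The second law thus becomes decoupled at depth $\ell+1$. Averaging over $(u,r)$ and $\omega$ proves (6).

*Step 5 (conclusion).* Take $M=\lceil(N_+\log^4m)^{1/p}\rceil$. Since $L\le\log m$, (6) gives

$$\mathbb E\Delta_L\le\frac1{\log m}+\frac{4\log m}m .$$

Under a decoupled law, $\theta_{u_L}$ is uniform given $(\omega,u_L,R_{\le L})$, while $\hat x$ is fixed. A ball of radius $\kappa$ contains at most a fraction $(\kappa+1/M)^p$ of $\mathcal J$. Undoing the truncation and the tabulation, we obtain

$$\mathbb P(|\hat x-x_0|\le\kappa a_L)\le(\kappa+1/M)^p+\mathbb E\Delta_L+\frac2m\le\frac2{\log m}.$$

Finally, $\kappa a_L\ge(\kappa^3/M)^{S_L}\ge(N\log^Cm)^{-S_L/p}$. ∎

## C Proof of Theorem 4.1

*Step 1 (local fits).* Let $h_*$ be a dyadic number within a factor $2$ of $(\log m/n)^{1/(2\beta+p)}$. Fix a cube $Q\subset\mathcal X$ of side $h\ge h_*$. Let $\hat\mu_Q$ be the least-squares polynomial of degree $\lceil\beta\rceil-1$ fitted to the pairs $(x_t,T(y_t))$ in $Q$, using monomials rescaled to $Q$. With probability at least $1-m^{-\nu-2}$,

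$$\sup_Q|\hat\mu_Q-\mu|\le C_1h^\beta,\qquad\sup_Q\|D\hat\mu_Q-D\mu\|\le C_1h^{\beta-1}.\tag{10}$$

Indeed, $Q$ contains at least $cnh^p\gg\log m$ design points, and their averaged Gram matrix is at least $cI$ by Hoeffding's inequality. The Taylor polynomial of $\mu$ has error $O(h^\beta)$. Bernstein's inequality bounds the averaged noise moments by $C\sqrt{\log m/(nh^p)}=O(h^\beta)$. The fitted coefficients are therefore within $O(h^\beta)$ of the Taylor coefficients, which gives (10).

Errors of size $O(\tau\delta)$ in the empirical moments preserve (10), since $\tau\delta\ll n^{-1/2}\le Ch_*^\beta$.

We work on the event that (10) holds for all dyadic cells of side at least $h_*$, that all $|T(y_t)|\le\tau$, and that $|\bar T-\mu(x_0)|\le\xi/2$, where $\xi=C\sqrt{\log m/m}$. This event has probability $1-o(1)$.

In the first layer, $s$ heads copy $\bar T/\tau$ from the readout tokens to all tokens. The rounded copy of $\bar T$ is within $\xi$ of $\mu(x_0)$. We use the same symbol for it, since the difference is $o(m^{-1/2})$.

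*Step 2 (addresses).* A fit needs a constant number of averages: those of the constant $1$, the cell centre, the Gram entries, and the monomials multiplied by $T/\tau$. Group the remaining heads into *banks*, with one head per average in each bank.

Choose points $g$ in the unit ball of $\mathbb R^d$ at mutual distance at least $\sqrt{C\log m/\Lambda}$. We can choose at least one, and at least $c(\Lambda/\log m)^{d/2}$. An *address* is a pair consisting of a bank and a point $g$. Let $M$ be the largest integer such that there are at least $M^p$ addresses. It exceeds any prescribed constant if $H_0$ is large.

Assign distinct addresses to the elements of $(\mathbb Z/M)^p$. Give each dyadic cell the address of its grid index modulo $M$. At most $(2/h_*)^p\le n$ addresses are ever used.

Suppose a layer has a set of *active* cells with distinct addresses, and each prompt token knows whether its cell is active. In its cell's bank, an active token uses

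$$q=k=g,\qquad b=-\Lambda|g|^2/2,$$

and supplies the statistics above as values. All other biases of prompt tokens are $-\infty$. For each point $g$ in use, one readout token takes the same $q,k,b$ in every bank, with value zero.

The logit from $g$ to $g'$ is $\Lambda|g|^2/2-\Lambda|g-g'|^2/2$. Tokens at other addresses therefore receive total weight $O(\delta)$. The tokens of an active cell $Q$ and its readout token receive identical outputs. These are the cell's sums divided by $n_Q+1$, up to $O(\delta)$, where $n_Q$ counts its examples.

The first statistic distinguishes occupied addresses from empty ones. Dividing by it recovers the averages. All these tokens thus identify $Q$ and compute the same $\hat\mu_Q$.

*Step 3 (active cells).* Layer $\ell$ uses cells of a predetermined side $h_\ell$. Put $e_\ell=C_1h_\ell^\beta$.

Let $h_1$ be the smallest dyadic number at least $\max(h_*,2/M)$. All cells are active in layer 1, and their addresses are distinct.

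A cell $Q'$ is active in layer $\ell+1$ if it lies in an active cell $Q$ of layer $\ell$ and

$$\inf_{x\in Q'}|\hat\mu_Q(x)-\bar T|\le e_\ell+\xi .$$

Every token in $Q'$ can evaluate this test, and they all agree. By induction, the cell containing $x_0$ is active.

Since $\mu$ is bi-Lipschitz, every active $Q'$ is within distance $C_2(e_\ell+\xi)$ of $x_0$. Let $h_{\ell+1}$ be the smaller of $h_\ell$ and the least dyadic number at least

$$\max\{h_*,\ 4C_2(e_\ell+\xi)/M\}.$$

If $h_{\ell+1}=h_\ell$, the active cells form a subset of the previous ones. Otherwise their indices take at most $M/2+3\le M$ consecutive values in each coordinate. In both cases their addresses are distinct.

With the convention $e_0=1$, these choices give

$$e_{\ell+1}\le\max\{Ch_*^\beta,\ (C_3\xi/M)^\beta,\ (C_3e_\ell/M)^\beta\}.$$

Take $H_0$ large enough that $M\ge2C_3$. Since $S_{\ell+1}=\beta(S_\ell+1)$, induction yields

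$$e_L\le\max\{Ch_*^\beta,\ \xi^\beta,\ (C_3/M)^{S_L}\}\le Ce+o(m^{-1/2}),\tag{11}$$

provided $c_0$ is small enough.

*Step 4 (decoding).* The decoder knows the fits on all active cells of layer $L$. It chooses any such cell $Q$ and point $x'\in\bar Q$ with $|\hat\mu_Q(x')-\bar T|\le\varrho$, where $\varrho=e_L+\xi$. Such a choice exists, and $|x'-x_0|\le C\varrho$.

Let $\hat J=D\hat\mu_Q(x')$. Let $\hat F$ be the covariance of $T$ under the family member with mean $\bar T$. Output

$$\hat G=\hat J^\top\hat F^{-1}\hat J,\qquad\hat x=x'+\hat G^{-1}\hat J^\top\hat F^{-1}\{\bar T-\hat\mu_Q(x')\}.$$

Note that $1-1/\beta\le\min(\beta-1,1)$. By (10) and the smoothness of $\mu$,

$$\|\hat J-J\|+\|\hat F-F\|\le C\varrho^{1-1/\beta},$$

$$\bar T-\hat\mu_Q(x')=\bar T-\mu(x_0)-J(x'-x_0)+O(e_L+\varrho^{2-1/\beta}).$$

For large $H_0$ and $m$, the quantity $\varrho$ is small, so the inverses are bounded. Substitution gives

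$$|\hat x-x^\star|\le C(e_L+\varrho^{2-1/\beta}),\qquad\|\hat G-G\|\le C\varrho^{1-1/\beta}.$$

Since $\xi^{2-1/\beta}=o(m^{-1/2})$, both bounds of the theorem follow from (11).

*Step 5 (one readout token).* If $d=0$, there is only one point $g$, and hence one readout token.

In general, keep one readout token and give it bias $-\infty$ in all banks. Active prompt tokens still obtain their own fits. After layer $L$, each active cell containing an admissible $x'$ computes $(\hat x,\hat G)$. One more layer averages these candidates, scaled by a constant, into the readout token. Every candidate satisfies the bounds of Step 4, so their average does too. ∎

## D Remaining Proofs

**Proof of Theorem 2.2.** The upper bound follows from Theorem 4.1 and $\mathbb E|x^\star-x_0|^2\le C/m$.

For the lower bound, it suffices to treat each term separately. Two hypotheses whose data laws are at total-variation distance below $1/2$ force $\varepsilon_L$ to be at least half the distance between their latents. Let $\mathbf e$ be a coordinate vector.

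For the first term, use the affine context with $x_0=0$ and with $x_0=cm^{-1/2}\mathbf e$. The Kullback–Leibler divergence is $O(c^2)$.

For the second, put $h=n^{-1/(2\beta+p)}$. Compare the affine context and $x_0=0$ with

$$\eta(x)=\eta_0+E\{x-ch^\beta\psi(x/h)\mathbf e\},\qquad x_0=ch^\beta\mathbf e .$$

The query laws coincide, and the prompt laws have divergence $O(c^2nh^{2\beta+p})=O(c^2)$. In both cases, Pinsker's inequality applies for small $c$.

The third term is Theorem 3.1 when $L\le\log m$. For larger $L$, it is smaller than $m^{-1/2}$. ∎

**Proof of Corollary 5.1.** We first verify a uniform Bernstein–von Mises approximation. At $x=x_0+z/\sqrt m$, the log-likelihood ratio of the query is

$$m\{\eta(x)-\eta(x_0)\}^\top\{\bar T-\mu(x_0)\}-m\,\mathrm{KL}(P_{\eta(x_0)}\|P_{\eta(x)}).$$

Suppose $\sqrt m|\bar T-\mu(x_0)|\le t$, which fails with probability at most $C/t^2$. For bounded $z$, the ratio equals

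$$z^\top G\sqrt m(x^\star-x_0)-\tfrac12z^\top Gz+o(1),$$

uniformly in $(\eta,x_0)$. For all $z$ it is at most $Ct|z|-c|z|^2$. The prior density is uniformly continuous and bounded below. Dominated convergence, followed by $t\to\infty$, gives

$$\sup_{\eta,x_0}\mathbb E\big\|\Pi_m-\mathcal N(x^\star,(mG)^{-1})\big\|_{\rm TV}\to0.\tag{12}$$

By (12) and Theorem 4.1, the output $\mathcal N(\hat x,(m\hat G)^{-1})$ resolves the posterior whenever $e=o(m^{-1/2})$. The assumption on $n$ makes the first term of $e$ this small. Since $N_-\ge c_0N\log^{-d/2}m$, sufficiency in (a) follows.

Conversely, suppose $\hat\Pi$ resolves the posterior. By (12), its coordinatewise median is within $\sqrt{\log m/m}$ of $x_0$ with probability tending to one, uniformly. Theorem 3.1 then forces

$$(N\log^Cm)^{-S_L/p}\le\sqrt{\log m/m}.$$

This is necessity in (a). When $L>\log m$, that condition holds trivially.

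For (b), part (a) gives $S_L\ge c\log m/\log\log m$. Since $S_L\le C\beta^L$, we get $L\ge(1-o(1))\log_\beta\log m$. For sufficiency, set all keys to zero and use the $d=0$ construction. Then $N_-\ge2$, so $\beta^L\ge p\log_2m$ is enough.

For (c), the query vector of the sole readout token in a one-layer network depends only on the query block. Theorem 3.1 allows every token to know that block. The whole logit can therefore be absorbed into the bias, which reduces to $d=0$ and $N=H$. The two-layer network is the $L=1$ construction followed by the extra layer of Theorem 4.1. ∎

**Proof of Proposition 5.2.** *Scanning.* Divide $\mathcal X$ into $K$ cells $Q_j$ of side $h\asymp m^{-1/(4p+4)}$. In the first half of the prompt, take $2K$ consecutive blocks of length $\lfloor n/(4K)\rfloor$.

In layer 1, tokens of block $2j-1$ have values $\mathbf 1\{x_t\in Q_j\}(1,T(y_t)/\tau)$, clipped to $[-1,1]$. Tokens of block $2j$ use the negative of the same function. All other values in these heads are zero. With uniform causal attention, each token recovers its prefix sums to within $O(1)$. Further heads copy $\bar T$ from the first token.

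At the end of block $2j-1$, the earlier pairs of blocks cancel in expectation. By Hoeffding's inequality, all prefix sums are within $C\sqrt{n\log m}$ of their means with probability $1-o(1)$. The expected count for $Q_j$ is at least $cnh^{2p}$, and clipping has negligible bias. The ratio of the sums, multiplied by $\tau$, therefore estimates $\mu$ on $Q_j$ with error

$$O\big(h+h^{-2p}n^{-1/2}\log^{3/2}m\big)=O(h).$$

The last token of block $2j-1$ marks itself if this estimate is within $Ch$ of $\bar T$. The cell containing $x_0$ is marked, and every marked cell is within $O(h)$ of $x_0$. In layer 2, only marked tokens have finite bias, and their values are their cell centres. All tokens after the first half thus learn the same cube of side $O(h)$ containing $x_0$.

*Refinement.* Divide the second half into $L-2$ equal segments, ignoring any remainder. Layer $i+2$ averages the regression statistics of those examples in segment $i$ that lie in the current cube. All tokens after that segment receive the same fit.

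The cube is independent of the segment, so (10) applies, with constants adjusted for the constant number of segments. From a cube of side $r$, the later tokens obtain a cube in $\mathcal X$ that contains $x_0$ and has side $\max\{h_*,C(r^\beta+\xi)\}$.

The initial side is a negative power of $m$, and $\beta>1$. After a number of steps depending only on $p$ and $\beta$, the side is $O(h_*+\xi)$. The next fit has error $O(h_*^\beta+\xi^\beta)=o(m^{-1/2})$. The last token applies the decoder of Appendix C, and (12) completes the proof. ∎

## References

[1] Anonymous. Reweighting cannot resolve a continuum: Key placement and prompt complexity for in-context estimation. Manuscript.

[2] J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.

[3] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

[4] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

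[5] T. M. Chan and E. Y. Chen. Multi-pass geometric algorithms. *Discrete & Computational Geometry*, 37, 2007.

[6] L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

[7] M. Ching, I. Popescu, N. Smith, T. Ma, W. G. Underwood, and R. J. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014, 2026.

[8] A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Annals of Statistics*, 44, 2016.

[9] J. Kim, T. Nakamaki, and T. Suzuki. Transformers are minimax optimal nonparametric in-context learners. *NeurIPS*, 2024.

[10] V. T. Kunde et al. Transformers are provably optimal in-context estimators for wireless communications. arXiv:2311.00226, 2023.

[11] E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

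[12] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

[13] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57, 1998.

[14] R. Raj and G. Reddy. When does depth matter for in-context learning? Adaptive inference in deep transformers. arXiv:2606.16694, 2026.

[15] M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58, 1999.

[16] C. Sanford, D. Hsu, and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.

[17] T. Schröder and L. Mackey. WildCat: Near-linear attention in theory and practice. arXiv:2602.10056, 2026.

[18] P. Sen and S. Venkatesh. Lower bounds for predecessor searching in the cell probe model. *Journal of Computer and System Sciences*, 74, 2008.

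[19] R. Tang, M. Banerjee, and G. Michailidis. A two-stage hybrid procedure for estimating an inverse regression function. *Annals of Statistics*, 39, 2011.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] R. Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026.
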